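# Reducing Hub Location in a Star–Star Network to Pure Facility Location

Claude

*Autonomous unpublished manuscript*

We study how closely a pure facility location model, which has no traffic between its clients, can reproduce the cost of a star–star hub network. A single model must serve for every set of open hubs. Links are uncapacitated, and candidate hub sites have no traffic of their own. Let $n$ be the number of terminals and $\beta$ the ratio of the largest to the smallest unit routing cost. When assignment costs are weighted distances in a metric, we compute in polynomial time a model that is accurate within a factor $O(\log\beta/\log\log\beta)$, for any traffic and any $n$. This order is optimal in the worst case. For arbitrary nonnegative assignment costs we obtain a factor $O(\beta\log n)$. The corresponding worst-case lower bounds are $\min\{\beta,n\}/3$ and, even when $\beta=1$, $\Omega(\log n/\log\log n)$.

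**Keywords:** hub location; star–star network; facility location; Lagrangian multipliers; approximation

## 1. INTRODUCTION

We are given a set $I$ of $n\ge2$ terminals and a set $J$ of candidate sites. Hubs are opened at some sites and linked directly to a central node, and every terminal is attached to one hub. Attaching terminal $i$ to site $j$ costs $C_{ij}\ge0$. Terminals $i$ and $m$ exchange $T_{im}=T_{mi}\ge0$ units of traffic. If they share a hub, this traffic is switched there at no cost. Otherwise it crosses the links of both hubs. One unit on the link of site $j$ costs $B_j>0$, the *price* of $j$.

Labbé and Yaman [12] studied this cost structure. They gave two formulations, identified the facet-defining ordering inequalities, and developed a Lagrangian method based on minimum cuts. Their starting point was that such networks had usually been designed with pure facility location models (see, e.g., Ref. [13]), which do not represent who communicates with whom.

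This raises the question of how much a pure model must lose. The obvious models lose an unbounded factor. Omitting the routing cost fails for two communicating terminals, each located at its own site. Charging every terminal for all of its traffic fails for two communicating terminals located at the same site. We ask for the best model, whose costs may be computed from the traffic but must be accurate for all hub sets at once. Such a model can be used with any opening costs, side constraints, or hub failures.

For a fixed hub set, the allocation problem is a metric labeling problem. Kleinberg and Tardos [10] give a 2-approximation when prices are equal, which is the pricing considered by Helme and Magnanti [8]. Kuroki and Matsui [11] give a 5.281-approximation for arbitrary prices. These results do not describe how the optimal cost depends on the hub set.

For complete backbones whose costs derive from the same metric as the assignment costs, Benedito and Pedrosa [1] give constant-factor approximations. Jost [9] reduces multiple allocation problems of that kind to facility location. Contreras and Fernández [3] express multiple allocation problems through a supermodular function of the hub arcs. Our requirement of accuracy on all sets follows Goemans et al. [5], who study it for submodular functions. We know of no earlier bound of this kind for star–star networks.

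Let $\beta=\max_jB_j/\min_jB_j$, and let $L$ be the number of distinct prices. Let $\gamma(\beta)$ be the least integer $\gamma\ge2$ with $\gamma^\gamma\ge\beta$, so that $\gamma(\beta)\sim\log\beta/\log\log\beta$. We prove the following bounds on the best factor.

| Assignment costs | Achieved in polynomial time | Worst-case lower bound |
|---|---|---|
| Metric, in terms of $\beta$ | $256\,\gamma(\beta)$ | $(\gamma(\beta)-2)/4$ |
| Metric, in terms of $L$ | $128L$ | $(L-1)/2$ |
| Arbitrary, equal prices | $O(\log n)$ | $\Omega(\log n/\log\log n)$ |
| Arbitrary | $O(\beta\log n)$ | $\min\{\beta,n\}/3$ |

Our models keep the terminals as clients and change only their assignment costs. They amount to replacing the exponentially many ordering inequalities by one inequality per site. The lower bounds hold for all pure models, with any number of artificial clients and no limit on computation.

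The paper is organized as follows. Section 2 defines the models. Sections 3 and 4 treat metric and arbitrary assignment costs, respectively. Section 5 contains the lower bounds. A rounding lemma is proved in Appendix A.

## 2. FORMULATIONS

All data are rational. For $S\subseteq I$, define

$$C_j(S)=\sum_{i\in S}C_{ij},\qquad \delta(S)=\sum_{i\in S}\sum_{m\notin S}T_{im},\qquad f_j(S)=C_j(S)+B_j\delta(S).$$

The optimal assignment and routing cost of a nonempty hub set $H\subseteq J$ is

$$F(H)=\min_{\sigma:I\to H}\ \sum_{j\in H}f_j(\sigma^{-1}(j)).$$

A *pure model* consists of a finite set of clients and nonnegative costs $D_{cj}$ for serving client $c$ from site $j$. Its cost function is

$$G(H)=\sum_c\min_{j\in H}D_{cj}.$$

The model has *factor* $\rho$ if $G(H)\le F(H)\le\rho\,G(H)$ for every nonempty $H\subseteq J$.

A nonnegative matrix $D$ indexed by $I\times J$ is *valid* if

$$\sum_{i\in S}D_{ij}\le f_j(S)\qquad\forall S\subseteq I,\ j\in J.\tag{1}$$

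Summing (1) over the hubs of an optimal assignment gives $G\le F$. A *$\rho$-reduction* is a valid matrix together with a polynomial-time procedure that, given $H$, finds an assignment to $H$ of cost at most $\rho\,G(H)$.

To relate this to Ref. [12], let $x_{ij}\ge0$ be the assignment variables and $w_j$ the traffic on link $j$. The ordering inequalities express the condition $w_j\ge\sum_{\{i,m\}}T_{im}|x_{ij}-x_{mj}|$. Integrating (1) over the level sets of column $j$ of $x$ shows that they imply

$$\sum_iC_{ij}x_{ij}+B_jw_j\ \ge\ \sum_iD_{ij}x_{ij}.$$

With a $\rho$-reduction, this single inequality per site is enough to bound $F(H)$ within a factor $\rho$, for every $H$.

**Proposition 1.** *Suppose a $\rho$-reduction is given. Let $o(H)\ge0$ be any opening cost and $\mathcal H$ any family of admissible nonempty hub sets. An $r$-approximate minimizer of $o+G$ over $\mathcal H$ yields a star–star network of cost at most $r\rho\min_{\mathcal H}(o+F)$.*

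**Proof.** The network costs at most $\rho(o+G)$, and $G\le F$. ■

The same argument applies to the expected or worst-case cost over hub failures, provided that a hub survives and terminals may be reassigned.

Two remarks concern the scope of the model. First, in Ref. [12] each hub is a terminal and is assigned to itself. We do not impose this rule, because it excludes every finite factor. Two communicating terminals with zero assignment costs give cost zero when either one is a hub, and positive cost when both are. The rule is harmless if $C_{jj}=0$ and opening $j$ costs at least $2\max_lB_l\sum_mT_{jm}$. Moving each hub's terminal to that hub then at most doubles the total cost.

Second, widely differing prices arise from economies of scale. Suppose each hub must buy at least one cable and enough capacity for its link traffic, where cable type $k$ has capacity $u_k$ and cost $c_k$. Create a site for each location and type, with price $c_k/u_k$ and additional opening cost $c_k$. This changes the optimum by a factor of at most 2.

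## 3. METRIC ASSIGNMENT COSTS

In this section $C_{ij}=a_i\,d(i,j)$, where $a_i\ge0$ and $d$ is a metric on $I\cup J$, possibly with zero distances. We assume no relation between the weights $a_i$, the traffic, and the prices.

**Theorem 1.** *For metric assignment costs, one can compute in polynomial time a $\rho$-reduction with $\rho\le\min\{256\,\gamma(\beta),\,128L\}$. Its matrix has the form*

$$D_{ij}=\tfrac1{16}\,C_{ij}+\mu_i(B_j),$$

*where each $\mu_i$ is a nonnegative nondecreasing function.*

Thus the traffic is replaced by a surcharge that depends only on the terminal and on the price of the link.

We first fix a single price $b>0$. A *cluster* is a pair $(j,S)$ with $j\in J$ and $S\subseteq I$. Its cost is $c(j,S)=C_j(S)+b\,\delta(S)$. For a nonnegative matrix $x$, let

$$\hat c(x)=\sum_{i,j}C_{ij}x_{ij}+b\sum_{\{i,m\}}T_{im}\sum_j|x_{ij}-x_{mj}|,\qquad y_i=\sum_jx_{ij}.$$

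We need a version of the rounding of Ref. [10] in which the row sums $y_i$ are arbitrary. The proof is in Appendix A.

**Lemma 1.** *Given $x\ge0$, one can find in polynomial time clusters $(j,S)$ whose sets partition $I$ and satisfy*

$$\sum_{(j,S)}\Big(\max_{i\in S}y_i\Big)\,c(j,S)\le12\,\hat c(x).$$

For $Z\subseteq J$, write $C_i(Z)=\min_{j\in Z}C_{ij}$, with $C_i(\emptyset)=d(i,\emptyset)=\infty$. Consider the problem in which each terminal must either be covered by a cluster or pay $C_i(Z)$. The next result gives one vector of Lagrangian multipliers that is nearly optimal for this problem for all $Z$ simultaneously.

**Proposition 2.** *One can compute in polynomial time a vector $\lambda\ge0$ with the following properties.*

*(a) $\sum_{i\in S}\lambda_i\le60\,c(j,S)$ for every cluster $(j,S)$.*

*(b) For every $Z\subseteq J$, one can find in polynomial time a family $\mathcal F$ of clusters such that*

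$$\sum_{(j,S)\in\mathcal F}c(j,S)+\sum_{i\text{ not covered by }\mathcal F}C_i(Z)\ \le\ \sum_i\min\{\lambda_i,\,4C_i(Z)\}.\tag{2}$$

**Proof.** We construct simple upper bounds on the left side of (2), and then choose a convex combination of them.

*Step 1: Plans.* A *plan* consists of clusters whose sets partition $I$, and a radius $R_i\in\{d(i,l):l\in J\}$ for each terminal. We require $R_i\ge d(i,j)$ when $i$ lies in cluster $(j,S)$. The *leader* of a cluster is a fixed member of smallest radius, as in the facility location rounding of Ref. [15].

For a terminal $i$ in cluster $(j,S)$ and $t\in[0,\infty]$, define

$$\phi_i(t)=a_i\min\{t,3R_i\}+\begin{cases}c(j,S)&\text{if $i$ is the leader and }t>R_i,\\0&\text{otherwise.}\end{cases}$$

Given $Z$, put a cluster in $\mathcal F$ when its leader $\ell$ has $d(\ell,Z)>R_\ell$. If $i$ lies in a cluster $(j,S)$ outside $\mathcal F$, then

$$d(i,Z)\le d(i,j)+d(j,\ell)+d(\ell,Z)\le R_i+2R_\ell\le3R_i.$$

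Hence the left side of (2) is at most $\sum_i\phi_i(d(i,Z))$.

*Step 2: A plan for given multipliers.* For nonnegative matrices $q$ and $x$, and a plan $\pi$ with functions $\phi_i$, set

$$\Lambda_\pi(q,x)=\sum_{i,l}q_{il}\big[\phi_i(d(i,l))-4C_{il}\big]+\sum_iy_i\,\phi_i(\infty)-60\,\hat c(x).$$

We show how to find a plan with $\Lambda_\pi(q,x)\le0$.

Take the clusters given by Lemma 1, and let $j(i)$ be the site of the cluster containing $i$. Let $r_i$ be the least $r\in\{0\}\cup\{d(i,l):l\in J\}$ such that

$$\sum_{l:\,d(i,l)>r}q_{il}\le y_i.$$

Set $R_i=\max\{r_i,d(i,j(i))\}$. If $r_i>0$, minimality gives $\sum_{l:d(i,l)\ge r_i}q_{il}>y_i$. Thus $y_ir_i\le\sum_lq_{il}\,d(i,l)$ in all cases.

Put $Q=\sum_{i,l}q_{il}C_{il}$. The terms $a_i\min\{t,3R_i\}$ contribute to $\Lambda_\pi$ at most

$$Q+3\sum_iy_ia_iR_i\ \le\ 4Q+3\sum_iy_iC_{ij(i)}\ \le\ 4Q+36\,\hat c(x),$$

where the last step uses Lemma 1. The cost of a cluster with leader $\ell$ has coefficient

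$$y_\ell+\sum_{l:\,d(\ell,l)>R_\ell}q_{\ell l}\le2y_\ell.$$

By Lemma 1, these terms contribute at most $24\,\hat c(x)$. Therefore $\Lambda_\pi(q,x)\le0$.

*Step 3: Combining plans.* We use the decomposition technique of Carr and Vempala [2]. Replace each absolute value in $\hat c$ by a variable $u^j_{im}\ge|x_{ij}-x_{mj}|$. Each $\Lambda_\pi$ becomes a linear function on a polyhedral cone with polynomially many variables and inequalities.

By Step 2, no point of this cone satisfies $\Lambda_\pi\ge1$ for all plans, and a violated constraint can be found in polynomial time. The coefficients of each $\Lambda_\pi$ have size polynomial in that of the instance. The ellipsoid method [6] therefore finds polynomially many plans for which the system is already infeasible. By linear programming duality, we can compute a convex combination of their functions $\Lambda_\pi$ that is nonpositive on the cone.

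Let $\bar\phi_i$ be the same combination of their functions $\phi_i$, and set $\lambda_i=\bar\phi_i(\infty)$. Take $q=0$, and let $x$ be the indicator of $S$ in column $j$ and zero elsewhere. This gives (a). Taking $x=0$ and $q$ a unit matrix entry gives $\bar\phi_i(d(i,l))\le4C_{il}$. Since $\bar\phi_i$ is nondecreasing,

$$\bar\phi_i(d(i,Z))\le\min\{\lambda_i,4C_i(Z)\}.$$

Applying Step 1 to each plan in the combination and keeping the best family gives (b). ■

**Proof of Theorem 1.** Choose prices $b_1<\dots<b_N$ with $b_N\ge\max_jB_j$. Let $s(j)$ be the least $s$ with $B_j\le b_s$. Suppose that $K\ge N$ satisfies

$$b_1+\dots+b_{s(j)}\le KB_j\qquad\forall j\in J.\tag{3}$$

We construct a $128K$-reduction. The distinct prices satisfy (3) with $N=K=L$. With $\gamma=\gamma(\beta)$, the prices $b_s=\gamma^s\min_jB_j$ satisfy it with $N=\gamma$ and $K=2\gamma$. These two choices give the theorem.

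Let $\lambda^s$ be the vector of Proposition 2 for price $b_s$, and define

$$\hat D_{ij}=8KC_{ij}+2\sum_{s\le s(j)}\lambda_i^s,\qquad D=\frac{\hat D}{128K}.$$

This matrix has the stated form. By Proposition 2(a) and (3),

$$\sum_{i\in S}\hat D_{ij}\le8KC_j(S)+120\sum_{s\le s(j)}\big(C_j(S)+b_s\delta(S)\big)\le128Kf_j(S).$$

So $D$ is valid.

Now fix $H$, and let $Z_s=\{j\in H:s(j)<s\}$. Thus $Z_1=\emptyset$ and $Z_{N+1}=H$. Let $\mathcal F_s$ be the family given by Proposition 2(b) for price $b_s$ and set $Z_s$. We call its members clusters of level $s$. Since the right side of (2) is finite, $\mathcal F_1$ covers every terminal.

List all these clusters by decreasing level. Each terminal selects the first cluster that contains it. If this is $(j,S)$ of level $s$, assign the terminal to a site of $Z_{s+1}$ nearest to $j$, using the same site for the whole cluster.

Such a site exists. Indeed, either $s=N$, or the terminal $i$ is not covered by $\mathcal F_{s+1}$, in which case $C_i(Z_{s+1})$ is finite by (2). The assignment cost of $i$ is at most

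$$a_i\big(d(i,j)+d(j,Z_{s+1})\big)\le2C_{ij}+C_i(Z_{s+1}).$$

Two terminals with different hubs have selected different clusters. The earlier cluster contains exactly one of them. If its level is $s$, both hubs have price at most $b_s$. So their traffic is paid for by twice the term $b_s\delta(S)$ of that cluster.

Summing and applying (2) at each level, the total cost is at most

$$\sum_i\Big[C_i(H)+2\sum_{s=1}^N\min\{\lambda_i^s,4C_i(Z_s)\}\Big].$$

For any $j\in H$ and $s>s(j)$, we have $C_i(Z_s)\le C_{ij}$. There are at most $K-1$ such levels. The bracket is therefore at most $\hat D_{ij}$ for every $j\in H$, and the total cost is at most $128K\,G(H)$. ■

## 4. GENERAL ASSIGNMENT COSTS

We now allow any $C_{ij}\ge0$.

**Theorem 2.** *For arbitrary nonnegative assignment costs, one can compute in polynomial time an $O(\beta\log n)$-reduction.*

Connected components of the traffic graph can be treated separately, so assume that this graph is connected. Let $\tau$ be any tree with vertex set $I$. Define

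$$\delta_\tau(X)=\sum_{\{i,m\}}T_{im}\,\big|\{\text{edges of the $i$–$m$ path in $\tau$ with exactly one end in }X\}\big|.$$

We use the following theorem of Räcke [14], in the form given in Ref. [16, Chapter 15]. One can compute in polynomial time trees $\tau$ and weights $\omega_\tau\ge0$, summing to one, such that

$$\sum_\tau\omega_\tau\,\delta_\tau(X)\le\alpha\,\delta(X)\quad\forall X\subseteq I,\qquad\text{where }\alpha=O(\log n).\tag{4}$$

**Proof of Theorem 2.** Scale the prices and traffic so that $1\le B_j\le\beta$.

For each tree $\tau$, remove a centroid and continue recursively in the remaining subtrees. Let $K_i$ be the vertex set of the subtree from which $i$ is removed. These sets form a laminar family, and each terminal lies in at most $h=1+\log_2n$ of them. Let $E_i$ consist of the pairs in $K_i$ whose tree path contains $i$. The sets $E_i$ partition the pairs of terminals, and $K_i$ is the smallest set of the family containing a pair in $E_i$.

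Define

$$D^\tau_{ij}=\min_{S:\ i\in S\subseteq K_i}\Big\{C_j(S)+2\beta\sum_{m\in S,\ m'\in K_i\setminus S}T_{mm'}+2\beta\sum_{e\in E_i}T_e\,|e\setminus S|\Big\}.\tag{5}$$

The first and last terms are affine in the indicator of $S$, so (5) is a minimum cut problem. Put

$$\hat D=\sum_\tau\omega_\tau D^\tau,\qquad\rho=2\beta(h+\alpha),\qquad D=\hat D/\rho.$$

To check validity, fix $j$ and $X\subseteq I$. For each $i\in X$, use $S=X\cap K_i$ in (5). The first two terms sum to at most $hC_j(X)+2\beta h\,\delta(X)$.

For $e\in E_i$, each end of $e$ outside $X$ is joined to $i$ by a tree path that leaves $X$. The paths to the two ends are edge-disjoint parts of the path of $e$. So the last terms sum to at most $2\beta\,\delta_\tau(X)$. Averaging with (4) gives $\sum_{i\in X}\hat D_{ij}\le\rho f_j(X)$.

Given $H$, let $j(i)\in H$ minimize $\hat D_{ij}$. Choose a tree $\tau$ with $\sum_iD^\tau_{ij(i)}\le\rho\,G(H)$, and let $S_i$ attain (5) for site $j(i)$. Assign terminal $m$ to $j(i)$, where $K_i$ is the largest set for which $m\in S_i$. Such a set exists because $m\in S_m$. The first terms of (5) pay for all assignment costs.

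Consider a pair $e\in E_i$ with different hubs. Its routing cost is at most $2\beta T_e$. If $e\not\subseteq S_i$, the last term for $i$ pays for it. Otherwise, take the largest $K_l\supseteq K_i$ for which $S_l$ meets $e$. The set $S_l$ cannot contain both ends, since they would then share a hub. So the middle term for $l$ pays for $e$. The total cost is at most $\rho\,G(H)$. ■

## 5. LOWER BOUNDS

Write each minimum in a pure model as $\int_0^\infty\mathbf 1[D_{cj}>t\ \ \forall j\in H]\,dt$. This gives

$$G(H)=\sum_{A\subseteq J}g_A\,\mathbf 1[A\cap H=\emptyset],\qquad g_A\ge0.\tag{6}$$

In particular, if $H\cap H'\ne\emptyset$, then

$$G(H\cap H')+G(H\cup H')\ge G(H)+G(H').\tag{7}$$

We first show that Theorem 1 is optimal up to a constant.

**Theorem 3.** *For every integer $p\ge1$, there is a metric instance on a line with $n=L=p+1$ and $\beta=(3p^2)^p$ for which every pure model has factor at least $p/2$. Consequently, for every $\beta$, some metric instance with price ratio at most $\beta$ requires a factor of at least $(\gamma(\beta)-2)/4$.*

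**Proof.** Let $M=3p^2$. Terminals $1,\dots,p$ lie at the origin and have weights $a_i=M^{-i}$. A further terminal $o$ lies at $-M^{p+1}$ and has weight $M^{-p}$. The only traffic is $T_{io}=M^i$. The sites are:

- $u$, at the origin, with price $1$;
- $v$, at $-M^{p+1}$, with price $M^{-p}$;
- $j_l$, at $M^l$, with price $M^{-l}$, for $l=1,\dots,p$.

Assigning everything to $u$ gives $F(\{u,v\})\le M$. Assigning $o$ to $v$ and each $i$ to $j_i$ gives $F(J)\le3p$.

We claim that $F(J\setminus\{j_l\})\ge M$. If $o$ is not assigned to $v$, its assignment costs at least $M$. Suppose it is assigned to $v$. Assigning terminal $l$ to $v$, or to $j_k$ with $k>l$, costs at least $M$. Assigning it to $u$, or to $j_k$ with $k<l$, incurs routing cost at least $M$. This proves the claim.

By (6), a model with factor $\rho$ satisfies

$$g_{\{j_l\}}=G(J\setminus\{j_l\})-G(J)\ge M/\rho-3p.$$

Hence $M\ge G(\{u,v\})\ge p(M/\rho-3p)=pM/\rho-M$, so $\rho\ge p/2$.

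The last assertion is trivial if $\gamma=\gamma(\beta)$ equals 2. Otherwise take $p=\lfloor(\gamma-1)/2\rfloor$. Then $(3p^2)^p\le(\gamma-1)^{\gamma-1}<\beta$. ■

Without a metric, the dependence on $\beta$ becomes linear.

**Theorem 4.** *For every $n\ge2$ and rational $\beta\ge1$, there is an instance with prices in $\{1,\beta\}$ for which every pure model has factor at least $\min\{\beta,n\}/3$.*

**Proof.** There is one unit of traffic between consecutive terminals of $1,\dots,n$. Site $u$ has price $\beta$ and assignment cost $\beta/n$ for every terminal. For $t=0,\dots,n$, there are sites $P_t$ and $Q_t$ of price 1. Site $P_t$ serves terminals $i\le t$ at cost zero, and $Q_t$ serves terminals $i>t$ at cost zero. All their other assignment costs are $\beta$. Let

$$H(s,t)=\{u,P_0,\dots,P_s,Q_t,\dots,Q_n\}.$$

Then $F(H(t,t))\le2$ and $F(H(0,n))\le\beta$.

Also $F(H(t-1,t))\ge\beta$. To see this, note that terminal $t$ pays $\beta$ unless it uses $u$. If it uses $u$, then either all terminals do, or a unit of traffic crosses the link of $u$.

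Apply (7) to $H(0,t-1)$ and $H(t-1,t)$. Their intersection is $H(0,t)$ and their union is $H(t-1,t-1)$. Thus

$$G(H(0,t))-G(H(0,t-1))\ge\beta/\rho-2.$$

Summing over $t=1,\dots,n$ gives $\beta\ge n(\beta/\rho-2)$. So $\rho\ge n\beta/(\beta+2n)\ge\min\{\beta,n\}/3$. ■

Finally, a nearly logarithmic loss is necessary even with equal prices. We use a variant of the diamond graphs studied in Ref. [7]. The choice of hub sets was suggested by minimum-length convex partitions in the plane [4].

**Theorem 5.** *There are instances with $n$ terminals and all prices equal to 1 for which every pure model has factor $\Omega(\log n/\log\log n)$.*

**Proof.** Fix $h\ge1$ and let $p=100h^3$.

*The instance.* Let $\Gamma_0$ be an edge with a left end and a right end. The graph $\Gamma_k$ consists of two parallel branches, numbered 0 and 1, between its two ends. Each branch is a series of $p+1$ copies of $\Gamma_{k-1}$. By induction, the ends of $\Gamma_k$ have degree $2^k$ and are joined by $2^k$ edge-disjoint paths.

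The terminals are the vertices of $\Gamma_h$, with unit traffic on its edges. Thus $n\le(2p+2)^h+1$. There is a site for every set $Q\subseteq I$. It serves the members of $Q$ at cost zero and all other terminals at cost $h2^h$. We identify sites with these sets.

An array $t=(t_{kb})$, with $1\le k\le h$, $b\in\{0,1\}$ and $1\le t_{kb}\le p+1$, defines a set $S(t)$ recursively. On branch $b$, it contains all vertices of the first $t_{1b}-1$ copies. Inside copy $t_{1b}$, it contains the set defined by the remaining rows of $t$. In $\Gamma_0$, it consists of the left end. Then $\delta(S(t))=2^h$, and $S(t)$ grows with each entry of $t$.

Draw the entries of $t$ independently and uniformly from $\{2,\dots,p+1\}$. For a binary word $v$ of length $k\le h$, let $\Delta_v$ be the copy of $\Gamma_{h-k}$ reached by choosing branch $v_r$ and copy $t_{r,v_r}$ at each step $r\le k$. Let $\ell_v$ be its left end.

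Obtain $t^v$ from $t$ by subtracting one from $t_{r,1-v_r}$ for each $r\le k$. Two facts follow from the recursion. The sets $S(t^v)$ and $S(t)$ agree on $\Delta_v$ and on each branch chosen on the way to $\Delta_v$, apart from the smaller copies $\Delta_w$ with $w$ not a prefix of $v$. Moreover, if $|w|\le|v|$ and $w$ is not a prefix of $v$, then $S(t^v)$ does not meet $\Delta_w$.

Let $H_k(t)$ consist of all subsets of $I\setminus S(t)$ and all subsets of the sets $S(t^v)$ with $|v|=k$. Then $H_{k+1}(t)\subseteq H_k(t)$. Using the two sides of the cut gives

$$F(H_0(t))\le2\cdot2^h.\tag{8}$$

*The last hub set is expensive.* We claim that

$$F(H_h(t))\ge h2^h.\tag{9}$$

We may assume that no assignment cost is paid. For $|v|=k<h$, no site of $H_h(t)$ contains both $\ell_{v0}$ and $\ell_{v1}$, so they have different hubs. They are joined by $2^{h-k-1}$ edge-disjoint paths through $\ell_v$, using the copies that precede $\Delta_{v0}$ and $\Delta_{v1}$. Different words $v$ use disjoint edge sets. So at least $\sum_{k<h}2^k2^{h-k-1}=h2^{h-1}$ edges join different hubs. Each costs 2, which proves (9).

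*Pure models increase slowly.* Let $G$ be a pure model with $G\le F$. We show that, for $k<h$,

$$\mathbb E\big[G(H_{k+1}(t))-G(H_k(t))\big]\le2^h/h.\tag{10}$$

Fix all entries of $t$ except the pair $(t_{k+1,0},t_{k+1,1})$. This fixes the copies $\Delta_v$ with $|v|\le k$. Call a value of the pair *critical* for $A\subseteq J$ if $A$ meets $H_k(t)$ but not $H_{k+1}(t)$. Let $N_A$ be the number of critical values. By (6), the conditional expectation in (10) equals $p^{-2}\sum_Ag_AN_A$.

Two critical values for $A$ cannot share a coordinate. Suppose that $t$ and $t'$ are critical, agree in coordinate $b$, and $t'$ is larger in the other coordinate. The set $A$ contains a subset of some $S(t^v)$ with $|v|=k$. Since $t^v\le(t')^{vb}$, it also meets $H_{k+1}(t')$, a contradiction. Hence the critical values have exactly $N_A$ different entries in each coordinate.

For nonempty $U_0,U_1\subseteq\{2,\dots,p+1\}$, delete the following edges:

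1. All edges incident to an end of some $\Delta_v$ with $|v|\le k$. There are at most $4h2^h$ of these.
2. On branch $b$ of each $\Delta_v$ with $|v|=k$, the edges cut by $S(t)$ for any choice $t_{k+1,b}\in U_b$. There are at most $(|U_0|+|U_1|)2^{h-1}$ of these.

Let $W(U_0,U_1)$ be the hub set whose sites are the resulting connected components. Then

$$G(W(U_0,U_1))\le F(W(U_0,U_1))\le(8h+|U_0|+|U_1|)\,2^h.\tag{11}$$

Consider first a component in the interior of branch $b$ of some $\Delta_v$ with $|v|=k$. Whenever $t_{k+1,b}\in U_b$, it lies in $S(t^{vb})$ or in $I\setminus S(t)$, and so belongs to $H_{k+1}(t)$.

Any other component is either an end of some $\Delta_v$ with $|v|\le k$, or lies on branch $b$ of some $\Delta_v$ with $|v|<k$, entirely before or after $\Delta_{vb}$. Right ends and components lying after are contained in $I\setminus S(t)$. Left ends and components lying before are contained in $S(t^w)$, for any word $w$ of length $k+1$ extending $v$ or $vb$, respectively. These components therefore belong to $H_{k+1}(t)$ for every value of the pair.

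It follows that $A$ is disjoint from $W(U_0,U_1)$ whenever each $U_b$ contains coordinate $b$ of some critical value for $A$. Apply (11) once with both sets equal to $\{2,\dots,p+1\}$, and then sum it over all $p^2$ pairs of singletons. We obtain

$$\sum_{A:\,N_A\ge1}g_A\le10p\,2^h,\qquad\sum_Ag_AN_A^2\le10hp^2\,2^h.$$

By the Cauchy–Schwarz inequality,

$$p^{-2}\sum_Ag_AN_A\le10\sqrt{h/p}\;2^h=2^h/h.$$

This proves (10).

By (8) and (10), $\mathbb E\,G(H_h(t))\le3\cdot2^h$. With (9), the factor of the model is at least $h/3$. Since $\log n=O(h\log h)$, the theorem follows. ■

For metric assignment costs, Theorems 1 and 3 determine the worst-case accuracy of pure facility location up to a constant. We have not tried to optimize this constant. For arbitrary costs, a gap of $\log\log n$ remains when prices are equal, and we do not know whether the factors $\beta$ and $\log n$ in Theorem 2 must multiply.

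## APPENDIX A: PROOF OF LEMMA 1

Terminals with $y_i=0$ form one cluster at an arbitrary site. This cluster contributes nothing to the sum.

For the others, repeatedly draw $(j,\theta)$ uniformly from $J\times[0,\max_{i,l}x_{il}]$. Terminal $i$ takes the site $j(i)$ of the first draw with $x_{ij}>\theta$. Thus $j(i)=j$ with probability $x_{ij}/y_i$. Independently, draw $U$ uniformly from $[0,1)$ and give $i$ the class $\lfloor\log_2y_i+U\rfloor$. Terminals with the same site and class form a cluster.

Within a cluster, the values $y_i$ differ by a factor of at most 2. The sum in the lemma is therefore at most

$$2\sum_{i:\,y_i>0}y_iC_{ij(i)}+2b\sum_{\{i,m\}\text{ separated}}T_{im}(y_i+y_m).\tag{12}$$

The first term has expectation $2\sum_{i,j}C_{ij}x_{ij}$.

Consider a pair with $y_i\ge y_m>0$, and let $\eta=\sum_j|x_{ij}-x_{mj}|$. The first draw accepted by either terminal is accepted by only one with probability

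$$\frac{\eta}{\sum_j\max\{x_{ij},x_{mj}\}}\le\frac{\eta}{y_i}.$$

Their classes differ with probability

$$\min\{1,\log_2(y_i/y_m)\}\le2(1-y_m/y_i)\le2\eta/y_i.$$

So they are separated with probability at most $3\eta/y_i$. This bound also holds if $y_i>y_m=0$, since then $\eta=y_i$. Each pair contributes at most $12\,b\,T_{im}\eta$ in expectation. Hence (12) has expectation at most $12\,\hat c(x)$.

To derandomize, count a pair as separated whenever its classes differ or its members accept different draws. The estimates above bound this larger count as well. There are at most $n+1$ partitions into classes and polynomially many distinct outcomes of a draw, and all conditional expectations are given by the ratios above. Choose the best partition into classes. Then repeatedly choose a draw that assigns a new terminal without increasing the conditional expectation. ■

## REFERENCES

[1] M.P.L. Benedito and L.L.C. Pedrosa, Approximation algorithms for median hub location problems, J Comb Optim 38 (2019), 375–401.

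[2] R. Carr and S. Vempala, Randomized metarounding, Random Struct Algorithms 20 (2002), 343–352.

[3] I. Contreras and E. Fernández, Hub location as the minimization of a supermodular set function, Oper Res 62 (2014), 557–570.

[4] A. Dumitrescu and C.D. Tóth, Minimum weight convex Steiner partitions, Algorithmica 60 (2011), 627–652.

[5] M.X. Goemans, N.J.A. Harvey, S. Iwata, and V. Mirrokni, Approximating submodular functions everywhere, Proc 20th ACM-SIAM Symp Discrete Algorithms, 2009, pp. 535–544.

[6] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[7] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair, Cuts, trees and $\ell_1$-embeddings of graphs, Combinatorica 24 (2004), 233–269.

[8] M.P. Helme and T.L. Magnanti, Designing satellite communication networks by zero-one quadratic programming, Networks 19 (1989), 427–450.

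[9] N. Jost, An approximation algorithm for multi allocation hub location problems, arXiv:2307.07433, 2023.

[10] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, J ACM 49 (2002), 616–639.

[11] Y. Kuroki and T. Matsui, A constant-ratio approximation algorithm for a class of hub-and-spoke network design problems and metric labeling problems: Star metric case, arXiv:1803.06114, 2018.

[12] M. Labbé and H. Yaman, Solving the hub location problem in a star–star network, Networks 51 (2008), 19–33.

[13] A. Mirzaian, Lagrangian relaxation for the star–star concentrator location problem: Approximation algorithm and bounds, Networks 15 (1985), 1–20.

[14] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc 40th ACM Symp Theory of Computing, 2008, pp. 255–264.

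[15] D.B. Shmoys, É. Tardos, and K. Aardal, Approximation algorithms for facility location problems, Proc 29th ACM Symp Theory of Computing, 1997, pp. 265–274.

[16] D.P. Williamson and D.B. Shmoys, The Design of Approximation Algorithms, Cambridge University Press, 2011.
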